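# Smoothing Proximal Localization for General Structured Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression with a smooth convex loss and a non-separable penalty, such as the overlapping group lasso or the graph-guided fusion penalty. The smoothing proximal gradient method of Chen, Lin, Kim, Carbonell and Xing reaches accuracy $\epsilon$ in $T_0=O(R\sqrt{L/\epsilon}+RM/\epsilon)$ iterations. Here $L$ is the smoothness of the loss, $M$ is the size of the penalty, and $R$ bounds the solution. We give a method that uses the same oracle and needs

$$O\Big(\big(s+(M/\delta)^{2/3}\big)\ln(2+T_0)+(L\Delta_0/\delta^2)^{1/3}\Big)$$

iterations, where $\Delta_0$ bounds the initial gap. The number $s$ is the dimension of an unknown subspace outside of which a dual solution has slack $\delta$. Typically it counts active coefficients or fused blocks. No strong convexity or error bound is assumed. If the penalty is given explicitly, the term in $M$ disappears, and the bound is optimal for deterministic methods up to a constant factor. The term in $M$ is optimal up to logarithms. A variant with $O(J^2)$ extra operations per iteration, for $J$ inputs, keeps a polylogarithmic dependence on $1/\epsilon$.

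## 1 Introduction

Structured penalties let a regression model use known groups or graphs among its inputs. They are non-smooth and non-separable, which makes them hard to optimize. Chen et al. [1] wrote a broad class of them as $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$, smoothed them by Nesterov's technique [20], and applied FISTA [3]. Their main theorem bounds the number of iterations by $O(1/\epsilon)$.

That bound makes no use of the simple structure that the penalty imposes on the solution. Later work has exploited this structure in two ways. Methods for the $\ell_1$ ball [15, 21], combined with smoothing, give $\widetilde O(\epsilon^{-2/3})$ iterations. Identification results [14] give eventual linear convergence, at a rate that depends on the curvature of the loss along the active subspace.

In this paper we bound the number of iterations by the degrees of freedom of the solution. We relax the penalty so that the optimum is unchanged, while every lower bound that the method proves also reveals a subspace of dimension at most $2s$. All remaining candidates lie near this subspace, and cutting planes then locate the solution among them. We call the method *smoothing proximal localization*. Its main properties are as follows.

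(a) It converges linearly. The bound of [1] appears only inside a logarithm, and the dimension does not appear. When the objective has an $\ell_1$ term, no assumption on sparsity or conditioning is needed.

(b) It adapts to structured sparsity, even without an $\ell_1$ term. For a fusion penalty, $s$ is the number of fused blocks, whatever their sizes. Neither $s$ nor $\delta$ has to be known.

(c) Each of the three terms in its bound is necessary (Section 6).

(d) The optimal bound counts oracle calls and uses centroids, which are expensive. A second version has a weaker bound and iterations as cheap as those of [1], plus $O(\log(1/\epsilon))$ auxiliary convex programs in total.

## 2 Preliminary

We study the problem

$$\min_{\beta\in\mathbb R^J} f(\beta)=g(\beta)+\Omega(\beta)+\lambda\|\beta\|_1,\qquad \Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta. \tag{1}$$

Here $\lambda\ge0$, and $\mathcal Q=-\mathcal Q$ is compact and convex. The loss $g\ge0$ is convex with $L$-Lipschitz gradient, $L>0$. For $g=\frac12\|y-X\beta\|_2^2$ we have $L=\lambda_{\max}(X^TX)$. Put $D=\max_{\mathcal Q}\frac12\|\alpha\|_2^2$ and $M=\sqrt{2D}\|C\|$, so that $\Omega$ is $M$-Lipschitz. Let $\beta^*$ be a minimizer, $f^*=f(\beta^*)$, and $R\ge\|\beta^*\|_2$ a known bound. If $\lambda>0$, one may take $R=f(0)/\lambda$.

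**[1] Overlapping Group Lasso Penalty.** Here $\Omega(\beta)=\gamma\sum_{G\in\mathcal G}w_G\|\beta_G\|_2$, and $\mathcal Q$ is a product of unit balls.

**[2] Graph-guided Fusion Penalty.** Here $\Omega(\beta)=\gamma\sum_{(m,l)\in E}\tau(r_{ml})|\beta_m-\operatorname{sign}(r_{ml})\beta_l|=\|C\beta\|_1$, and $\mathcal Q$ is a cube.

We split $f=F+P$, where the seminorm $P$ is known to the method and $F$ is accessed through an oracle. There are two settings.

- **Setting I:** $F=g+\Omega$ and $P=\lambda\|\cdot\|_1$. An iteration makes $O(1)$ evaluations of $g$ and $\nabla g$, and $O(1)$ products with $C$ and $C^T$, as in [1].
- **Setting II:** $F=g$ and $P=\Omega+\lambda\|\cdot\|_1$. Only evaluations of $g$ and $\nabla g$ are counted, and $M$ is replaced by $0$ in all formulas.

Theorem 2 of [1], started at the origin, gives the iteration bound $T_0$ below. We also define

$$T_0=\sqrt{\frac{4R^2}{\epsilon}\Big(L+\frac{M^2}{\epsilon}\Big)},\qquad \Lambda=\ln(2+T_0),\qquad \Delta_0=\min\{f(0),\,LR^2+MR\}.$$

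All constants in $O(\cdot)$ are absolute.

A *dual solution* is a vector $z$ such that $z^T\beta\le P(\beta)$ and $F(\beta)+z^T\beta\ge f^*$ for all $\beta$. Any element of the nonempty set $\partial P(\beta^*)\cap(-\partial F(\beta^*))$ is one.

**Definition 1.** Let $s\ge1$ be an integer and $\delta>0$. A pair $(z,\Gamma)$ is *$(s,\delta)$-admissible* if $\Gamma$ is symmetric, $0\preceq\Gamma\preceq I$, $\operatorname{tr}\Gamma\le s$, and

$$P(\beta)\ge z^T\beta+\delta\|(I-\Gamma)\beta\|_1\quad\text{for all }\beta. \tag{2}$$

The problem has *margin $(s,\delta)$* if some admissible pair has a dual solution as its first entry.

In the examples below, $\Gamma$ is the orthogonal projector onto the active subspace. The definition places no condition on the curvature of $f$ along that subspace, or on the sizes of the nonzero coefficients.

## 3 Smoothing Proximal Localization

### 3.1 Reformulation of the Penalty

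We first compute margins for the standard penalties.

**Proposition 1.** *In Setting I, let $z$ be a dual solution and $0<\delta\le\lambda$. If at most $s$ coordinates have $|z_j|>\lambda-\delta$, the problem has margin $(s,\delta)$. Every problem with $\lambda>0$ and $f(0)>0$ has a margin with $\delta=\lambda/2$ and $s=\lceil4(\sqrt{2Lf(0)}+M)^2/\lambda^2\rceil$.*

*Proof.* Let $\Gamma$ project onto those coordinates. For the last claim, $g\ge0$ implies $\|\nabla g(\beta^*)\|_2^2\le2Lg(\beta^*)\le2Lf(0)$. Hence some dual solution has $\|z\|_2\le\sqrt{2Lf(0)}+M$. ∎

This last value of $s$ is only a worst case. If $|z_j|<\lambda$ off the support of $\beta^*$, then $s$ can be the size of that support.

**[1] Overlapping Group Lasso Penalty**

**Proposition 2.** *In Setting II, write a dual solution as $z=C^T\alpha+\lambda\eta$ with $\alpha\in\mathcal Q$ and $\|\eta\|_\infty\le1$. Put*

$$d_j=\lambda(1-|\eta_j|)+\gamma\sum_{G\ni j}w_G(1-\|\alpha_G\|_2)/\sqrt{|G|}.$$

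*If at most $s$ coordinates have $d_j<\delta$, the problem has margin $(s,\delta)$.*

*Proof.* Cauchy–Schwarz and $\|\beta_G\|_2\ge\|\beta_G\|_1/\sqrt{|G|}$ give $P(\beta)-z^T\beta\ge\sum_jd_j|\beta_j|$. ∎

**[2] Graph-guided Fusion Penalty**

**Proposition 3.** *In Setting II, let $P(\beta)=\|A\beta\|_1$, where $A$ stacks $C$ and $\lambda I$. Let $z=A^T\alpha$ be a dual solution with $\|\alpha\|_\infty\le1$, and let $\mathcal I$ be a set of rows with $|\alpha_i|<1$. Denote the columns of the pseudoinverse $A_{\mathcal I}^+$ by $p_i$. The problem has margin $(s,\delta)$ whenever $s\ge\dim\ker A_{\mathcal I}$ and $\delta\|p_i\|_1\le1-|\alpha_i|$ for all $i\in\mathcal I$.*

*Proof.* The projector $\Gamma$ onto $\ker A_{\mathcal I}$ satisfies $I-\Gamma=A_{\mathcal I}^+A_{\mathcal I}$. Hence $\delta\|(I-\Gamma)\beta\|_1\le\sum_i(1-|\alpha_i|)|(A\beta)_i|\le P(\beta)-z^T\beta$. ∎

This holds for any matrix $C$. Under strict complementarity, $\dim\ker A_{\mathcal I}$ is the usual count of degrees of freedom [25]. For a graph it is at most the number of fused blocks.

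The admissible pairs form a compact convex set. Let $\mathcal Z$ be this set, or any compact convex subset that still contains a pair $(z^*,\Gamma^*)$ with $z^*$ a dual solution. Define

$$\psi(\beta)=\max_{(z,\Gamma)\in\mathcal Z}z^T\beta,\qquad \widetilde P=\tfrac12(P+\psi).$$

**Lemma 1.** *We have $0\le\widetilde P\le P$ and $F+\widetilde P\ge\frac12(f+f^*)$.*

*Proof.* By (2) and the symmetry of $P$, $|\psi|\le P$. Also $F(\beta)+\psi(\beta)\ge F(\beta)+z^{*T}\beta\ge f^*$. Average this inequality with $F+P=f$. ∎

Thus minimizing $F+\widetilde P$ is equivalent to (1). For Proposition 1 we may take

$$\mathcal Z=\{(z,\operatorname{diag}e):\ e\in[0,1]^J,\ \textstyle\sum_je_j\le s,\ |z_j|\le\lambda-\delta+\delta e_j\}. \tag{3}$$

Then $\widetilde P$ is a sorted $\ell_1$ norm, with weight $\lambda$ on the $s$ largest magnitudes and $\lambda-\delta/2$ on the others.

### 3.2 Smooth Approximation and the Proximal Step

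The method runs in stages. In stage $k\ge1$ put

$$\Delta_k=2^{-k}\Delta_0,\qquad L_k=L+M^2/\Delta_k,\qquad \chi_k=L_k\Delta_k/\delta^2.$$

In Setting I let

$$h_k(\beta)=g(\beta)+\max_{\alpha\in\mathcal Q}\big(\alpha^TC\beta-\tfrac\mu2\|\alpha\|_2^2\big),\qquad\mu=\Delta_k/(2D).$$

In Setting II, or if $D=0$, let $h_k=g$. By [20, Theorem 1], $h_k$ is convex with $L_k$-Lipschitz gradient, and $F-\Delta_k/2\le h_k\le F$. Lemma 1 shows that $\phi_k=h_k+\widetilde P$ satisfies

$$\tfrac12(f+f^*)-\tfrac12\Delta_k\le\phi_k\le f. \tag{4}$$

Fix a parameter $n_k\ge1$, and put $\rho_k=\sqrt{n_k\Delta_k/(2L_k)}$. Given a current point $\beta$ and a *center* $m$, let $\ell$ be the tangent plane of $h_k$ at $w=(1-1/n_k)\beta+m/n_k$. Compute

$$w^+=\arg\min_u\ \ell(u)+\widetilde P(u)+\tfrac{L_k}2\|u-w\|_2^2,\qquad a=L_k(w-w^+). \tag{5}$$

We call this a *descent step* if $\phi_k(w^+)\le\phi_k(\beta)-\Delta_k/(4n_k)$, and a *null step* otherwise.

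**Lemma 2.** *In a null step, every $u$ with $\ell(u)+\widetilde P(u)\le\phi_k(\beta)-\Delta_k/2$ satisfies $a^T(m-u)>\rho_k\|a\|_2$.*

*Proof.* The vector $a$ is a subgradient of $\ell+\widetilde P$ at $w^+$. Together with the smoothness of $h_k$, this gives, for all $v$,

$$\phi_k(w^+)\le\ell(v)+\widetilde P(v)+a^T(w-v)-\|a\|_2^2/(2L_k).$$

Take $v=(1-1/n_k)\beta+u/n_k$. By convexity, $\ell(v)+\widetilde P(v)\le\phi_k(\beta)-\Delta_k/(2n_k)$. Since the step is null,

$$a^T(m-u)>\Delta_k/4+n_k\|a\|_2^2/(2L_k)\ge\rho_k\|a\|_2.\qquad∎$$

### 3.3 Smoothing Proximal Localization Method

Algorithm 1 keeps a piecewise affine model $\widehat F\le F$ and nested convex sets $\mathcal L_k$ that contain $\beta^*$.

---

**Algorithm 1** Smoothing Proximal Localization

**Initialization:** set $\beta^0=0$, $\widehat F(u)=\max\{0,\,g(0)+\nabla g(0)^Tu\}$ and $\mathcal L_{-1}=\{\|u\|_2\le R\}$. Close stage $0$.

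**For** $k=1,\dots,K=\lceil\log_2(5\Delta_0/\epsilon)\rceil$: set $\beta=\beta^{k-1}$, restart the center rule, and repeat:

1. Compute $\ell$, $w^+$ and $a$ as in (5). Replace $\widehat F$ by $\max\{\widehat F,\ell\}$.
2. After a descent step, set $\beta=w^+$. After a null step with $a\ne0$, pass $a/\|a\|_2$ to the center rule, which updates $m$.
3. If $\min_{\mathcal L_{k-1}}(\widehat F+\widetilde P)\ge\phi_k(\beta)-\Delta_k$, set $\beta^k=\beta$ and close stage $k$.

**To close stage $k$:** put $b_k=\min_{\mathcal L_{k-1}}(\widehat F+\widetilde P)$. Find $(z_k,\Gamma_k)\in\mathcal Z$ with

$$\widehat F(u)+\tfrac12P(u)+\tfrac12z_k^Tu\ge b_k\quad\text{for all }u\in\mathcal L_{k-1}. \tag{6}$$

Set $\mathcal L_k=\{u\in\mathcal L_{k-1}:\widehat F(u)+P(u)\le f(\beta^k)\}$.

**Output:** $\beta^K$ and $b_K$.

---

The pair in (6) exists by the minimax theorem, because $\mathcal L_{k-1}$ and $\mathcal Z$ are compact and convex.

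**Lemma 3.** *For every closed stage $k\ge0$ we have $\beta^*\in\mathcal L_k$, $b_k\le f^*$, and*

$$f(\beta^k)-f^*\le3\Delta_k,\qquad f(\beta^k)-b_k\le5\Delta_k,\qquad \|(I-\Gamma_k)u\|_1\le10\Delta_k/\delta\ \text{ on }\mathcal L_k.$$

*Stage $k\ge1$ contains at most $26n_k$ descent steps.*

*Proof.* The first two claims follow by induction from $\widehat F\le F$ and $\widetilde P\le P$.

Let $k=0$. We have $b_0\ge0$. On $\mathcal L_{-1}$ we have $\widehat F\ge F-LR^2/2-MR$, so Lemma 1 gives $b_0\ge f^*-LR^2/2-MR$. The function $t\mapsto f(t\beta^*)$ on $[0,\infty)$ has an $LR^2$-Lipschitz derivative and is minimized at $t=1$. Thus $f(0)\le f^*+LR^2/2$. Altogether $f(0)-b_0\le\Delta_0$.

Let $k\ge1$. Step 3 gives $\phi_k(\beta^k)\le b_k+\Delta_k\le f^*+\Delta_k$. By (4), $f(\beta^k)-f^*\le3\Delta_k$ and $b_k\ge f^*-\frac32\Delta_k$.

For $u\in\mathcal L_k$, subtract (6) from the inequality that defines $\mathcal L_k$. This gives $P(u)-z_k^Tu\le10\Delta_k$, and (2) yields the third bound.

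Finally, $\phi_k$ starts stage $k$ at a value of at most $f^*+6\Delta_k$, and it is never below $f^*-\Delta_k/2$. This bounds the number of descent steps. ∎

We now extract the subspace used in stage $k$. Put $d=2s$. Let $W$ be spanned by the eigenvectors of $\Gamma_{k-1}$ with eigenvalue above $1/2$, so that $\dim W\le d$. Let $\Pi_W$ be the orthogonal projector onto $W$. Let $\Theta$ equal $(I-\Gamma_{k-1})^{-1}$ on $W^\perp$ and $0$ on $W$. Then $\|\Theta\|\le2$, and Lemma 3 shows that every $u\in\mathcal L_{k-1}$ has the form

$$u=\Pi_Wu+\Theta v,\qquad\|v\|_1\le20\Delta_k/\delta. \tag{7}$$

**Centroid rule.** Take $n_k=1+\chi_k^{1/3}$ and $\sigma=\rho_k/12$. Define three independent random vectors:

- $Y$ is uniform on the set of points of $W$ within distance $\sigma\sqrt d$ of $\Pi_W\mathcal L_{k-1}$;
- $\zeta$ is standard Gaussian in $\mathbb R^J$;
- $\xi$ has $J$ independent coordinates with density $e^{-|t|}/2$.

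Put $\omega=\sigma(\zeta+\Theta\xi)$, and let $\pi$ be the law of $Y+\omega$. It has a positive log-concave density. Suppose that the rule has received unit vectors $a_i$ at centers $m_i$ during this stage. The next center is the mean of $\pi$ conditioned on all the halfspaces $\{u:a_i^T(u-m_i)\le0\}$. The rule is deterministic.

### 3.4 Convergence Rate and Time Complexity

**Theorem 1.** *Suppose that (1) has margin $(s,\delta)$, and let $0<\epsilon<\Delta_0$. Algorithm 1 with the centroid rule returns $\beta^K$ and $b_K\le f^*$ with $f(\beta^K)-b_K\le\epsilon$ after*

$$O\Big(s\Lambda+(M/\delta)^{2/3}\Lambda+(L\Delta_0/\delta^2)^{1/3}\Big) \tag{8}$$

*iterations. The minimum of (8) over all margins of the problem is attained by a method that is given none of them.*

The proof uses two classical facts. First, under a log-concave density, every halfspace that contains the mean has probability at least $1/e$ [16, Lemma 5.12]. Second, a centered Gaussian vector $(X_i)$ satisfies $\Pr(|X_i|\le c_i\ \forall i)\ge\prod_i\Pr(|X_i|\le c_i)$ [24].

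**Lemma 4.** *Let $A=\{x:|a_i^Tx|\le\rho_k,\ i=1,\dots,q\}$, where the $a_i$ are unit vectors. For all $x,v\in\mathbb R^J$,*

$$\Pr(\omega\in x+\Theta v+A)\ge\exp\Big(-\frac q8-\frac{\|x\|_2^2}{2\sigma^2}-\frac{\|v\|_1}{\sigma}\Big).$$

*Proof.* Translating $\xi$ by $v/\sigma$ changes its density by a factor of at most $e^{\|v\|_1/\sigma}$. Translating $\zeta$ gives

$$\Pr(\omega\in x+A)=e^{-\|x\|_2^2/(2\sigma^2)}\,\mathbb E\big[1_A(\omega)e^{-\zeta^Tx/\sigma}\big].$$

The symmetry $(\zeta,\xi)\mapsto(-\zeta,-\xi)$ replaces the last exponential by a hyperbolic cosine, which is at least $1$. It remains to show that $\Pr(\omega\in A)\ge e^{-q/8}$.

We claim that $\Pr(|\zeta_1|\le t)\ge e^{-2/t^2}$ for $t>0$. For $t^2\ge2$, Chebyshev's inequality gives the lower bound $1-t^{-2}\ge e^{-2/t^2}$. For $t^2<2$, concavity in $t$ gives the lower bound $t/(2\sqrt2)$. This suffices because $e^y\ge2\sqrt y$ at $y=2/t^2$.

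Write $\xi_j=\sqrt{2E_j}\,\zeta_j'$ with independent standard exponential $E_j$ and standard Gaussian $\zeta_j'$. Given the $E_j$, the vector $\omega$ is centered Gaussian. The conditional variance $V_i$ of $a_i^T\omega$ satisfies $\mathbb EV_i\le\sigma^2(1+2\|\Theta\|^2)\le9\sigma^2$. The second classical fact and Jensen's inequality give

$$\Pr(\omega\in A)\ge\mathbb E\exp\Big(-2\sum_iV_i/\rho_k^2\Big)\ge e^{-18q/144}.\qquad∎$$

The subspace $W$ changes between stages, so we need a measure of progress that does not refer to it. For a nonempty bounded set $U$, let $\mathcal N(U,t)$ be the largest number of points of $U$ whose projections onto some common subspace of dimension at most $d$ are pairwise more than $t$ apart. Comparing volumes of balls in that subspace gives

$$\mathcal N(\mathcal L_k,t)\le(1+2R/t)^d,\qquad\mathcal N(U,t)\le(1+2c)^d\,\mathcal N(U,ct)\quad(c\ge1). \tag{9}$$

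Put $t_k=2\rho_k\sqrt d$ and $\Phi_k=\ln\mathcal N(\mathcal L_{k-1},t_k)\ge0$.

**Lemma 5.** *Suppose that the centroid rule has received $q$ vectors in stage $k$. Let $U\subseteq\mathcal L_{k-1}$ be nonempty, with $a_i^T(m_i-u)\ge\rho_k$ for all $i\le q$ and $u\in U$. Then*

$$q/4\le\Phi_k-\ln\mathcal N(U,t_k)+O(s+n_k).$$

*Proof.* By the first classical fact, the intersection of the $q$ halfspaces has $\pi$-measure at most $(1-1/e)^q\le e^{-3q/8}$.

Choose points of $U$ and a subspace $W'$ that attain $\mathcal N(U,t_k)$. Let $A$ be the set of Lemma 4 for the $a_i$ together with an orthonormal basis of $W'$. On $A$ we have $\|\Pi_{W'}x\|_2\le t_k/2$. So the translates $u+A$ by the chosen points are disjoint. Each of them lies in all $q$ halfspaces.

The set $\Pi_W\mathcal L_{k-1}$ is covered by $e^{\Phi_k}$ balls of radius $t_k=24\sigma\sqrt d$. The support of $Y$ is therefore covered by $e^{\Phi_k}$ balls of radius $25\sigma\sqrt d$. For every $u\in\mathcal L_{k-1}$ it follows that

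$$\Pr\big(\|Y-\Pi_Wu\|_2\le\sigma\sqrt d\big)\ge25^{-d}e^{-\Phi_k}.$$

Condition on such a $Y$, and apply Lemma 4 with $x=\Pi_Wu-Y$ and with $v$ from (7). This gives

$$\pi(u+A)\ge25^{-d}\exp\Big(-\Phi_k-\frac{q+d}8-\frac d2-\frac{240\Delta_k}{\delta\rho_k}\Big).$$

Here $\Delta_k/(\delta\rho_k)=\sqrt{2\chi_k/n_k}\le\sqrt2\,n_k$. Sum over the chosen points and compare with $e^{-3q/8}$. ∎

*Proof of Theorem 1.* Suppose that the test in Step 3 fails at some moment of stage $k$, with model $\widehat F'$ and current point $\beta'$. Then some $u^\circ\in\mathcal L_{k-1}$ has

$$(\widehat F'+\widetilde P)(u^\circ)<\phi_k(\beta')-\Delta_k.$$

During a stage the model only increases and $\phi_k(\beta)$ only decreases. So Lemma 2 applies to $u^\circ$ at every null step so far, and in particular all these steps had $a\neq0$. Lemma 5 with $U=\{u^\circ\}$ bounds their number, and Lemma 3 bounds the descent steps. Hence the stage ends.

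Now take the last moment at which the test fails, and let $q_k$ be the number of null steps up to then. For $v\in\mathcal L_k$, Lemma 3 and (4) give

$$(\widehat F'+\widetilde P)(v)\le f(\beta^k)\le f^*+3\Delta_k\le\phi_k(\beta')+\tfrac72\Delta_k.$$

By convexity, $\widehat F'+\widetilde P\le\phi_k(\beta')-\Delta_k/2$ on the set

$$U=\tfrac89u^\circ+\tfrac19\mathcal L_k\subseteq\mathcal L_{k-1}.$$

So Lemmas 2 and 5 apply to $U$, and $\mathcal N(U,t_k)=\mathcal N(\mathcal L_k,9t_k)$.

We have $\rho_k^2=\Delta_k^2n_k/(2\delta^2\chi_k)$. The ratio $n_k/\chi_k$ is nondecreasing in $k$, so $t_k\le2t_{k+1}$. By (9) with $c=18$,

$$\Phi_{k+1}\le\ln\mathcal N(\mathcal L_k,9t_k)+d\ln37.$$

Therefore

$$q_k/4\le\Phi_k-\Phi_{k+1}+O(s+n_k). \tag{10}$$

If the test never fails, (10) holds with $q_k=0$, by (9) and $\mathcal L_k\subseteq\mathcal L_{k-1}$.

Stage $k$ has at most $q_k+26n_k+1$ iterations. Summing (10) bounds the total by $O(\Phi_1+sK+\sum_kn_k)$. Since $\Delta_0/\epsilon\le T_0^2+T_0$, we have $K=O(\Lambda)$. Since $\Delta_k\ge\epsilon/10$, we have

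$$R/\rho_k\le8T_0\qquad(1\le k\le K). \tag{11}$$

So $\Phi_1=O(s\Lambda)$ by (9). Finally,

$$n_k\le1+(M/\delta)^{2/3}+2^{-k/3}(L\Delta_0/\delta^2)^{1/3}.$$

This proves (8), and Lemma 3 gives the accuracy.

For the last claim, take $B=\Lambda,2\Lambda,4\Lambda,\dots$ in turn. Run the algorithm for at most $cB$ iterations, where $c$ is a large absolute constant, with

$$s'=B/\Lambda,\qquad\delta'=\max\{M(\Lambda/B)^{3/2},\ (L\Delta_0/B^3)^{1/2}\}.$$

Let $\mathcal Z$ consist of all $(s',\delta')$-admissible pairs, and skip the run if there are none. The inequality $b_k\le f^*$ does not use the margin, so we may stop whenever $f(\beta^k)-b_k\le\epsilon$. Once $B$ exceeds the expression in (8) for some margin $(s,\delta)$, we have $s'\ge s$ and $\delta'\le\delta$. Then $(s',\delta')$ is also a margin, its bound (8) is $O(B)$, and the run succeeds. ∎

Theorem 1 does not count the work between oracle calls. We now replace the centroid by a cheap update, in the spirit of Shor's space dilation [23].

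**Rank-one rule.** Take

$$n_k=1+\chi_k^{1/2},\qquad r=60\sqrt{n_k}\,\rho_k,\qquad1/\theta=\max\{1,\ 4d\ln(1+R^2/r^2)\}.$$

Start from $m=0$ and $H=H_0=r^2I+R^2\Pi_W$. On receiving a unit vector $a$, put $\kappa=\sqrt{a^THa}$.

- If $\kappa\le2r$, replace $m$ by $m-\rho_kHa/\kappa^2$.
- Otherwise, replace $m$ by $m-\theta Ha/\kappa$, and then replace $H^{-1}$ by $H^{-1}+\theta aa^T/\kappa^2$.

Skip Step 3, and close the stage with $\beta^k=\beta$ once the number of iterations exceeds $26n_k+\theta^{-2}+16r^2/\rho_k^2$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the rank-one rule gives the same output guarantee after*

$$O\big(s^2\Lambda^3+(M/\delta)\Lambda+\sqrt{L\Delta_0}/\delta\big)$$

*iterations. In Setting I with the choice (3), an iteration costs $O(1)$ oracle calls and $O(J^2)$ further operations. In addition, $K+1=O(\Lambda)$ convex programs are solved in the whole run. Each is a linear program with the one extra constraint $\|u\|_2\le R$.*

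*Proof.* We show that the test in Step 3 holds whenever a stage is closed, so that Lemma 3 remains valid. Otherwise, as before, some $u\in\mathcal L_{k-1}$ satisfies $a^T(m-u)\ge\rho_k$ at every null step, for the normalized vector $a$.

By (7),

$$\|u-\Pi_Wu\|_2\le40\Delta_k/\delta=40\rho_k\sqrt{2\chi_k/n_k}\le r.$$

So $\Psi=(m-u)^TH^{-1}(m-u)$ is initially at most $2$.

Suppose that $q$ updates of the second kind have been made, and write $H^{-1}=H_0^{-1}+G$. Each multiplies $\det H^{-1}$ by $1+\theta$, and $\operatorname{tr}G\le q\theta/(4r^2)$. Hadamard's inequality, in an orthonormal basis adapted to $W$, gives

$$\frac{q\theta}2\le\ln\det(H_0H^{-1})\le d\ln(1+R^2/r^2)+r^2\operatorname{tr}G\le\frac1{4\theta}+\frac{q\theta}4.$$

Hence $q\le\theta^{-2}$.

An update of the first kind lowers $\Psi$ by at least $\rho_k^2/(4r^2)$. For one of the second kind, put $e=a^T(m-u)/\kappa\in[0,\sqrt\Psi]$. The change in $\Psi$ is

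$$-2\theta e+\theta^2+\theta(e-\theta)^2,$$

which is at most $2\theta^2$ when $\Psi\le4$. By induction, $\Psi\le4$ throughout, and there are at most $16r^2/\rho_k^2$ updates of the first kind. With at most $26n_k$ descent steps, this contradicts the length of the stage.

By (11), a stage has $O(n_k+s^2\Lambda^2)$ iterations. Summing over $k$ gives the bound. The Sherman–Morrison formula updates $H$ in $O(J^2)$ operations. The proximal operator of a sorted $\ell_1$ norm costs $O(J\log J)$ [5]. Closing a stage requires a primal-dual solution of the program that defines $b_k$. ∎

### 3.5 Summary and Discussions

Suppose that the groups have bounded overlap, $w_G=1$, $\gamma=\lambda$, and $\delta$ is of order $\lambda$. The penalty contributes $\sqrt{|\mathcal G|}\,\lambda R/\epsilon$ iterations to the bound of [1]. It contributes $|\mathcal G|^{1/3}\Lambda$ to Theorem 1 in Setting I, and nothing in Setting II. If a problem has only poor margins, alternating our iterations with those of [1] gives the smaller of the two bounds, up to a constant factor.

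Several ingredients come from earlier work. Descent steps, null steps and level sets of a model belong to bundle methods [12]. The point $w$ is a linear coupling [2]. Balancing accepted against rejected steps to obtain a cube root appears in [15]. Centroids of Gaussian-weighted sets were used in [6], and Lemma 4 follows a standard use of Šidák's inequality in convex geometry [28].

The new ingredients are the relaxation $\psi$, which makes the certificate (6) reveal a subspace, and the potential $\Phi_k$. The potential lets the cost $s\Lambda$ be paid once in total, although the subspace changes in every stage.

## 4 Related First-order Optimization Methods

Table 1 lists the main bounds, with $R_1\ge\|\beta^*\|_1$.

**Table 1:** Oracle calls for problem (1), up to constant factors.

| Method | Oracle calls |
|---|---|
| Smoothing proximal gradient [1] | $R\sqrt{L/\epsilon}+RM/\epsilon$ |
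| Accelerated gradient sliding [13] | $R\sqrt{L/\epsilon}$ gradients, $RM/\epsilon$ products |
| Steiner-point method [15] with smoothing | $(LR_1^2/\epsilon)^{1/3}+(MR_1/\epsilon)^{2/3}$, up to logarithms |
| Center of gravity [19] | $J\Lambda$ |
| Theorem 1, Setting I | $(s+(M/\delta)^{2/3})\Lambda+(L\Delta_0/\delta^2)^{1/3}$ |
| Theorem 1, Setting II | $s\Lambda+(L\Delta_0/\delta^2)^{1/3}$ |

The order of $T_0$ cannot be improved in terms of $L$, $M$, $R$ and $\epsilon$ alone [22]. Recent work obtains better powers of $1/\epsilon$ from $\ell_1$ geometry, for quadratics [21], smooth functions [15], Lipschitz functions [7, 17] and matrix games [11]. Without a growth condition, these bounds remain polynomial in $1/\epsilon$.

Linear rates are known under error bounds [27], after identification of the active subspace [14], and for Frank–Wolfe methods under strict complementarity and quadratic growth [8]. They depend on growth constants along the active subspace. Such constants can be arbitrarily small, and they do not occur in (8).

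The closest approach uses screening or working sets [10, 18]. When $\Omega=0$, one can run FISTA until the gap is of order $\delta^2/L$, read the active coordinates from the gradient, and finish with cutting planes. This takes $O(LR/\delta+s\Lambda)$ calls. Using [15] in place of FISTA changes the first term to $\widetilde O((LR_1/\delta)^{2/3})$. Our corresponding term is $\min\{LR/\delta,\sqrt{Lf(0)}/\delta\}^{2/3}$, with the Euclidean radius and no logarithm. Moreover, that argument needs $\nabla F$ to converge to its optimal value, which fails for the non-smooth $F$ of Setting I.

## 5 Multi-task Extension

Let $B$ be a coefficient matrix with $J$ rows and one column per task. Take the loss $\frac12\|Y-XB\|_F^2$, and apply a structured penalty to each row. Listing the entries of $B$ as a vector gives an instance of (1). The constant $L=\lambda_{\max}(X^TX)$ is unchanged, and $M$ is $\sqrt J$ times its value for one row. The iteration bounds of Theorems 1 and 2 apply. For the multi-task fusion penalty under strict complementarity, $s$ can be taken to be the total number of fused blocks over all rows.

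## 6 Lower Bounds

A query $(x,\alpha)$ returns $g(x)$, $\nabla g(x)$, $Cx$ and $C^T\alpha$. We count the output of a method as its last query point.

**Theorem 3.** *Let $\lambda=1$, and fix a deterministic method.*

*(a) For all integers $s,k\ge1$, there is a problem with $\Omega=0$, margin $(s,1)$, $L=2$, $f(0)\le2s$ and $R=\sqrt s$, on which the first $sk$ query points have error at least $6400^{-k}/(16s)$.*

*(b) For every $T\ge1$, there is a problem with $\Omega=0$, margin $(1,1)$, $L=O(T^3)$, $f(0)\le5$ and $R=1$, on which the first $T$ query points have error at least $2$.*

*(c) For every $T\ge2$, there is a least-squares problem with margin $(1,1/2)$, $L=O(T\ln T)$, $f(0)=8$, $R=3$ and $M=O(T^{3/2}\ln T)$, on which the first $T$ query points have error at least $5/2$.*

On these instances, (8) is $O(sk)$ in (a) when $k\ge\ln s$, $O(T)$ in (b), and $O(T\ln^{5/3}T)$ in (c). So the first and third terms of (8) are optimal up to constants, and the second is optimal up to logarithms.

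Parts (a) and (b) use resisting oracles with local smoothing [9, 19]. Let $e$ be a maximum of convex $G$-Lipschitz pieces, and put

$$e_\nu(x)=\min_u\ e(u)+\|u-x\|_2^2/(2\nu).$$

Then $e_\nu$ is convex with $1/\nu$-Lipschitz gradient, and $e-\nu G^2/2\le e_\nu\le e$. The minimizer $u$ lies within $\nu G$ of $x$. Hence adding pieces that are at most $e(x)-4\nu G^2$ at $x$ changes neither $e_\nu(x)$ nor $\nabla e_\nu(x)$.

*Proof of (a).* Let $J=s$ and $B_0=[0,1]^s$. Start with $e(\beta)=\operatorname{dist}_\infty(\beta,B_0)$. In round $i=0,\dots,k-1$ we have a cube $B_i$ with center $c$ and side $4^{-i}$. Put $\gamma_i=20^{-i-1}$.

At the $t$-th query $x$ of the round, $t=1,\dots,s$, choose a coordinate $j$, unused in this round, that maximizes $|x_j-c_j|$. Let $\varsigma\in\{\pm1\}$ be the sign of $x_j-c_j$. Add the piece

$$p(\beta)=\gamma_i(2-t/s)\big(\varsigma(\beta_j-c_j)+4^{-i-1}\big).$$

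Let $B_{i+1}$ be the part of $B_i$ on which these $s$ pieces are nonpositive. It is a cube of side $4^{-i-1}$.

After $p$ is added, $e(x)\ge\gamma_i4^{-i-1}\ge80^{-k}$. Also $e(x)\ge\gamma_i\operatorname{dist}_\infty(x,B_i)$, because every facet of $B_i$ comes from an earlier piece of slope at least $\gamma_i$.

Later pieces of the same round are at most $p(x)-80^{-k}/s$ at $x$. A piece of a later round has slope at most $\gamma_i/10$ and vanishes somewhere in $B_i$. Its value at $x$ is therefore at most

$$\tfrac{\gamma_i}{10}\big(\operatorname{dist}_\infty(x,B_i)+4^{-i}\big)\le e(x)/2.$$

So with $G=1$ and $\nu=80^{-k}/(8s)$, the answers computed from the current $e_\nu$ agree with the final one.

Let $\varphi(t)$ equal $3/2-t$ for $t\le1$, equal $(2-t)^2/2$ on $[1,2]$, and vanish for $t\ge2$. Take $g(\beta)=\sum_j\varphi(\beta_j)+\nu e_\nu(\beta)$. We have $\varphi(t)+|t|\ge3/2$, with equality on $[0,1]$. Thus $f^*=3s/2$, attained on $B_k$, and $f(0)\le2s$. Every query point has error at least $\nu\,80^{-k}/2$. The margin holds with $\Gamma=I$. ∎

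*Proof of (b).* Let $J=T+1$. At the $t$-th query $x$, choose an unused coordinate $j_t$ that maximizes $|x_j|$, and add the piece

$$p_t(\beta)=5-t/J-8\,\mathbf 1^T\beta+(8J+2)|\beta_{j_t}|.$$

At the end one coordinate $j$ is unused. Add the piece $2\max\{0,1-\beta_j\}$, and let $e$ be the maximum of all pieces. Put $G=18J$, $\nu=1/(4G^2J)$ and $g=e_\nu$.

At the $t$-th query, one of $j_1,\dots,j_t$ attains $\|x\|_\infty$. So the current maximum is at least $4+2\|x\|_\infty$. Every later piece is smaller than this maximum by at least $1/J$. The answers are therefore consistent, and $f(x)\ge3$.

Let $\mathbf e_j$ be the $j$-th unit vector. Since $e(\mathbf e_j)=0$, we have $f((1-\nu)\mathbf e_j)\le1-\nu/2$. Since $e(u)+u_j\ge1$ for all $u$, we have $g(\beta)+\beta_j\ge1-\nu/2$ for all $\beta$. Hence $f^*=1-\nu/2$, and $\mathbf e_j$ is a dual solution. Proposition 1 gives the margin. ∎

Part (c) combines the usual orthogonal resisting oracle [22] with an online choice of coordinates, for which we adapt a determinant argument from [26].

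**Lemma 6.** *Given nested subspaces $V_t\subseteq\mathbb R^J$ one at a time, one can choose nested index sets $\mathcal I_t$ with $|\mathcal I_t|\le(1+\log_2J)\dim V_t$ and $\|x\|_\infty\le\|x_{\mathcal I_t}\|_2$ for all $x\in V_t$.*

*Proof.* For a basis matrix $A$ of the current subspace, track the ratio $\det(A^TA)/\det(A_{\mathcal I}^TA_{\mathcal I})\ge1$. It is initially $1$.

Represent a new dimension by a column $x$ with $A_{\mathcal I}^Tx_{\mathcal I}=0$, and add to $\mathcal I$ an index that attains $\|x\|_\infty$. The numerator grows by a factor of at most $J\|x\|_\infty^2$. The denominator grows by a factor of at least $\|x\|_\infty^2$.

Then, while some vector $x$ of the subspace has $|x_j|>\|x_{\mathcal I}\|_2$, add $j$ to $\mathcal I$. Each such addition at least doubles the denominator. So these additions number at most $\log_2J$ times the dimension. ∎

*Proof of (c).* Choose $J=O(T\ln T)$ with $J-2T(1+\log_2J)\ge18T$. Let $g(\beta)=\frac12(4-\mathbf 1^T\beta)^2$, and let $\mathcal Q$ be the unit ball of $\mathbb R^{2T+1}$. Put $v_0=0$.

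At query $(x_t,\alpha_t)$, apply Lemma 6 to $V_t=\operatorname{span}(x_1,\dots,x_t,c_1,\dots,c_{t-1})$. On $V_t$ we have $|\mathbf 1^Tx|\le J\|x_{\mathcal I_t}\|_2$. So there is $v_t$, supported on $\mathcal I_t$, with $\|v_t\|_2\le J$ and $v_t-\mathbf 1\perp V_t$. Put $c_t=v_t-v_{t-1}$, which is orthogonal to $V_{t-1}$.

After $T$ queries, at least $18T$ coordinates lie outside $\mathcal I_T$, while $\dim V_T\le2T$. So one of them has $\|\Pi_{V_T}\mathbf e_j\|_2^2\le1/9$. Let $z$ be the multiple of $\Pi_{V_T^\perp}\mathbf e_j$ with $z_j=1$. Its other coordinates have squared norm at most $1/8$. Put $v_{T+1}=\mathbf 1-z$ and $c_{T+1}=v_{T+1}-v_T$.

Choose each $q_t$ as a unit vector orthogonal to all $q_i$ and $\alpha_i$ with $i<t$, and define

$$C=\sqrt{T+1}\sum_{t=1}^{T+1}q_tc_t^T.$$

The answer to query $t$ involves only the first $t$ terms, so the construction is consistent. We have $\|c_t\|_2\le2J$, and $c_t\perp c_i$ for $i\le t-2$. Hence $M^2=\|C\|^2\le8(T+1)J^2$.

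Now $C\mathbf e_j=0$, and Cauchy–Schwarz gives $\Omega(\beta)=\|C\beta\|_2\ge|v_{T+1}^T\beta|$. Therefore

$$F(\beta)+z^T\beta\ge g(\beta)+\mathbf 1^T\beta\ge7/2=f(3\mathbf e_j).$$

So $f^*=7/2$ and $z$ is a dual solution, and Proposition 1 gives margin $(1,1/2)$. A query point $x$ lies in $V_T$. It therefore satisfies $f(x)\ge g(x)+2|\mathbf 1^Tx|\ge6$. ∎

## 7 Conclusions

We have replaced the $O(1/\epsilon)$ bound for structured sparse regression by a linear rate governed by the degrees of freedom of the solution, and we have shown that each term of the new bound is needed.

Several questions remain. The optimal count uses exact centroids. Centroids can be approximated by sampling [4, 16], but we have not analyzed that version, and we do not know whether (8) can be reached with $O(J^2)$ work per iteration. Our lower bounds concern deterministic methods, parts (a) and (b) use non-quadratic losses, and a logarithmic gap remains in the term that involves $M$. The constants have not been optimized, and we report no experiments.
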